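# Motion camouflage steering against a faster evader: capture by noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the motion camouflage steering law of Justh and Krishnaprasad assume that the pursuer is faster than the evader. We ask what the law does otherwise. We work in the plane, with a positive capture radius and an evader that follows a prescribed path. Without noise, a faster evader can escape a distant pursuer by zigzagging, with arbitrarily small net drift. With Cauchy or Gaussian steering noise of any positive intensity, and at any gain, the pursuer captures every evader whose drift is small enough, however large the bound on its speed. For Cauchy noise we find the threshold between capture and escape, leaving the borderline case open, and the exact worst-case closing speed at long range. For Gaussian noise we give upper and lower bounds that agree asymptotically for fast evaders.

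## I. Introduction

Hoverflies and dragonflies sometimes approach another insect along a path that conceals their motion from it [2], [3]. In one form of this behavior, the line of sight keeps a fixed direction. Justh and Krishnaprasad [1] showed how feedback can produce such paths: the pursuer turns at a rate proportional to the relative velocity across the line of sight. At high gain, this *motion camouflage proportional guidance* (MCPG) law brings the pair close to camouflage in finite time, provided that the evader is slower and follows a prescribed path of bounded curvature.

The speed assumption is natural, because a faster evader can always turn the line of sight. But a fast animal need not be going anywhere: it may be patrolling a territory, unaware that it is pursued. If the evader is too fast to be shadowed but makes little net progress, does MCPG still bring the pursuer to it? The law contains no term that aims the pursuer at its target.

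The answer depends on noise, which [1] sets aside. Let the pursuer have unit speed, and let the evader have speed at most $\nu$ and long-run drift speed at most $\nu_d$. A noiseless pursuer can be escaped whenever $\nu>1$ and $\nu_d>0$. Now add Cauchy noise to the steering, and let $s>0$ be the ratio of noise intensity to gain. The outcome is governed by

$$
\Delta=\operatorname{Re}\sqrt{1+(s+i\beta)^2}-s-\nu_d,\qquad \beta=\sqrt{\nu^2-\nu_d^2}. \tag{1}
$$

If $\Delta>0$, every prescribed path with these bounds is captured, to within any positive radius, and $\Delta$ is the worst-case closing speed at long range. If $\Delta<0$, a zigzagging evader escapes a distant pursuer with probability close to one.

For an evader confined to a bounded territory, $\nu_d=0$, and then $\Delta>0$ for all $\nu$ and $s$. For unrestricted drift, $\nu_d=\nu$, and $\Delta\to1-\nu$ as $s\to0$, which recovers the speed condition of [1]. We also prove bounds for Gaussian noise. These results concern capture; we do not claim that camouflage is maintained.

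MCPG has been extended to three dimensions [4], delay [5], randomly steering evaders [6] and noisy sensing [7]. To our knowledge, these analyses all keep the speed advantage. So does a recent capture theorem for a different steering law, which allows reactive evaders [8]. Mutual motion camouflage [9] allows unequal speeds in either order, but both agents apply the law. Here the evader's path is arbitrary within its speed and drift bounds, and neither bounded curvature nor high gain is required. We use a known reduction for phase oscillators with Cauchy noise [10]–[12]. The main new step is a sharp inequality for that reduction under an arbitrary time-dependent input (Lemma 4).

## II. Planar pursuit-evasion model with noise

### A. The pursuer

We identify the plane with $\mathbb C$. Let $r_p$ and $r_e$ be the positions of the pursuer and evader, let $\theta$ be the pursuer's heading, and write

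$$
D=r_e-r_p=\rho e^{i\lambda},\qquad w=\rho\dot\lambda=\operatorname{Im}\big[(\dot r_e-e^{i\theta})e^{-i\lambda}\big].
$$

Thus $\rho$ is the range, $\lambda$ the bearing, and $w$ the transverse relative velocity of [1]. With gain $\mu>0$, the pursuer obeys

$$
\dot r_p=e^{i\theta},\qquad d\theta=\mu w\,dt+dL, \tag{2}
$$

where $L$ is a Lévy process with $\mathbb E e^{ikL_t}=e^{-\sigma|k|^pt}$. We consider *Cauchy noise* ($p=1$), *Gaussian noise* ($p=2$), and the noiseless law of [1] ($\sigma=0$). Cauchy noise gives wrapped Cauchy turning angles, which are common in models of animal movement [13].

Fix a capture radius $\epsilon>0$ and let $\tau=\inf\{t:\rho(t)\le\epsilon\}$. Where $\rho$ is bounded below, $w$ is Lipschitz in $(r_p,\theta)$. Hence (2) has a unique solution up to $\tau$ for every noise path.

We measure time and length in units of $1/\mu$. Speeds are unchanged, the gain becomes $1$, and the noise intensity becomes

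$$
s=\sigma/\mu .
$$

### B. The evader

For $0\le\nu_d\le\nu$ and $\ell\ge0$, let $\mathcal E(\nu,\nu_d,\ell)$ be the set of Lipschitz paths with

$$
|\dot r_e|\le\nu,\qquad |r_e(t)-r_e(t')|\le \ell+\nu_d|t-t'|\quad\text{for all }t,t'\ge 0. \tag{3}
$$

This class is invariant under time shifts. As in [1], the path is prescribed. It may be chosen with knowledge of the law and the initial state, but it does not depend on $L$. Throughout, $\beta=\sqrt{\nu^2-\nu_d^2}$.

### C. The heading equation at long range

At long range the bearing changes slowly. The heading, measured from the line of sight, then approximately obeys

$$
d\phi=(b(t)-\sin\phi)\,dt+dL, \tag{4}
$$

where $b$ is the evader's transverse velocity.

**Lemma 1.** Fix $T>0$. Suppose that $D(0)=\rho_0e^{i\lambda_0}$ with $\rho_0\ge2(1+\nu)T+2\epsilon$. Put $a+ib=\dot r_ee^{-i\lambda_0}$, and solve (4) with $\phi(0)=\theta(0)-\lambda_0$. Then $\tau>T$, and for every noise path

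$$
\begin{aligned}
D(T)-D(0)&=e^{i\lambda_0}\int_0^T(a+ib-e^{i\phi})\,dt+O(1/\rho_0),\\
\rho(T)-\rho_0&=\int_0^T(a-\cos\phi)\,dt+O(1/\rho_0).
\end{aligned}
$$

The implied constants depend only on $\nu$ and $T$.

**Proof.** Since $|\dot D|\le1+\nu$, on $[0,T]$ we have $\rho\ge\rho_0/2+\epsilon$ and $|\lambda-\lambda_0|\le2(1+\nu)T/\rho_0$. Hence $w=b-\sin(\theta-\lambda_0)+O(1/\rho_0)$. The noise cancels in $\theta-\lambda_0-\phi$, so Gronwall's inequality bounds this difference by $O(1/\rho_0)$. This gives the first formula. The second follows from $|\rho_0+h|=\rho_0+\operatorname{Re}h+O(|h|^2/\rho_0)$. $\square$

We will restart Lemma 1 at stopping times. Because the evader's path is prescribed, the functions $a$ and $b$ are then deterministic conditionally on the past.

### D. The mean heading

For bounded deterministic $b$ and a given $\phi(0)$, put $m_k(t)=\mathbb E e^{ik\phi(t)}$ and $z=m_1$. Part (i) of the next lemma is the Ott–Antonsen reduction [10], in the form found for Cauchy noise by Tanaka [11] and by Tönjes and Pikovsky [12].

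**Lemma 2.** (i) For Cauchy noise,

$$
\dot z=(ib-s)z+\tfrac12(1-z^2). \tag{5}
$$

(ii) For Gaussian noise,

$$
\dot m_k=k\big[(ib-sk)m_k+\tfrac12(m_{k-1}-m_{k+1})\big]. \tag{6}
$$

For $t>0$, the sum $Q(t)=\sum_{k\ge1}|m_k|^2/k$ is bounded in terms of $t$, $s$ and $\sup|b|$. For $0<t_1<t_2$,

$$
\int_{t_1}^{t_2}\operatorname{Re}m_1\,dt=Q(t_2)-Q(t_1)+2s\int_{t_1}^{t_2}\sum_{k\ge1}k|m_k|^2\,dt. \tag{7}
$$

Part (ii) also holds when $\phi(0)$ is random and independent of $L$.

**Proof.** (i) Solutions of (5) satisfy

$$
\tfrac{d}{dt}(1-|z|^2)=2s-(2s+\operatorname{Re}z)(1-|z|^2), \tag{8}
$$

so the closed unit disc is forward invariant. By approximation in $L^1$, we may take $b$ continuous.

Fix $t_1$. Let $F(t,\zeta)$ be the value at time $t_1$ of the solution of (5) that equals $\zeta$ at time $t\le t_1$. It is holomorphic in $\zeta$ near the closed disc. On such functions of $\zeta=e^{i\phi}$, the generator of $L$ acts as $-s\zeta\partial_\zeta$. The generator of (4) therefore acts as

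$$
\big[(ib-s)\zeta+\tfrac12(1-\zeta^2)\big]\partial_\zeta ,
$$

and this operator sends $F$ to $-\partial_tF$. Thus $F(t,e^{i\phi(t)})$ is a martingale, and $z(t_1)=F(0,e^{i\phi(0)})$.

(ii) Equation (6) is Itô's formula. The drift in (4) is bounded. By Girsanov's theorem, the law of $\phi$ on $[0,t]$ has a density with bounded second moment relative to the law of $\phi(0)+L$. Cauchy–Schwarz and the boundedness of the heat kernel give $|\mathbb Ef(\phi(t))|\le C\|f\|_2$ for functions $f$ on the circle. Hence $\sum|m_k(t)|^2$ is bounded as claimed.

The coupling terms in (6) telescope:

$$
\frac d{dt}\sum_{k=1}^n\frac{|m_k|^2}{k}=\operatorname{Re}m_1-\operatorname{Re}(\bar m_nm_{n+1})-2s\sum_{k=1}^nk|m_k|^2 .
$$

Integrate and let $n\to\infty$. The middle term disappears by dominated convergence, leaving (7). $\square$

**Lemma 3.** Let $b$ be constant, with $|b|>1$ in the noiseless case. There is a smooth function $z_*$, with $z_*(-b)=\overline{z_*(b)}$, such that

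$$
\int_0^Tz\,dt=Tz_*(b)+O(1),
$$

uniformly in $T$ and $\phi(0)$ and locally uniformly in $b$. The odd function $\omega(b)=b-\operatorname{Im}z_*(b)$ is strictly increasing. The function $c(b)=\operatorname{Re}z_*(b)$ is nonnegative, and:

- for Cauchy noise, $c(b)=\operatorname{Re}\sqrt{1+(s+ib)^2}-s>0$;
- for Gaussian noise, $c(b)\le \dfrac{s}{2(b^2+s^2-1)}$ if $b^2+s^2>1$;
- without noise, $c(b)=0$.

**Proof.** The symmetry comes from $\phi\mapsto-\phi$.

*Cauchy noise.* Write $\sqrt{1+(s+ib)^2}=\gamma+i\omega$ with $\gamma>0$. Squaring gives $\gamma\omega=sb$ and

$$
(\gamma^2-s^2)(\gamma^2+b^2)=\gamma^2, \tag{9}
$$

so $\gamma>s$. The equilibria of (5) are $z_*=\gamma-s+i(b-\omega)$ and $-1/z_*$, and

$$
1/z_*-z_*=2(s-ib). \tag{10}
$$

Taking real parts shows that $|z_*|<1$. Along (5), the modulus of $(z-z_*)/(z+1/z_*)$ decays like $e^{-\gamma t}$, which gives the required convergence. Finally, $\omega'=(s\gamma+b\omega)/(\gamma^2+\omega^2)>0$.

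*Gaussian noise.* Equation (4) is a nondegenerate diffusion on the circle. It converges exponentially to a stationary law that depends analytically on $b$, and $z_*$ is the first moment of that law. The mean rotation rate $\omega(b)$ is nondecreasing by pathwise comparison. It is analytic and nonconstant, so it is strictly increasing.

For the stationary moments, (7) gives $c=2s\sum k|m_k|^2\ge0$. Suppose that $\Lambda=\sqrt{b^2+s^2}>1$, and choose $q\in(0,1)$ with $q+1/q=2\Lambda$. By (6),

$$
2\Lambda|m_k|\le|m_{k-1}|+|m_{k+1}|\qquad(k\ge1).
$$

Since $m_0=1$, the number $S=\sup_{k\ge0}(|m_k|-q^k)$ satisfies $0\le S\le S/\Lambda$. Thus $|m_k|\le q^k$, and

$$
c\le\frac{2sq^2}{(1-q^2)^2}=\frac{s}{2(\Lambda^2-1)}.
$$

*No noise.* The angle $\phi$ rotates periodically at mean rate $\omega=\operatorname{sgn}(b)\sqrt{b^2-1}$. Also, $\cos\phi=-\frac d{dt}\log|b-\sin\phi|$ has mean zero. $\square$

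In each of the three cases we define the *margin*

$$
\Delta=c(\beta)-\nu_d .
$$

For Cauchy noise this is (1).

## III. The long-range limit

The margin is the closing speed against an evader that retreats at speed $\nu_d$ and spends the rest of its speed moving steadily sideways. An evader might hope to do better by varying its velocity, for instance in resonance with the pursuer's turning. For Cauchy noise we show that it cannot.

### A. Bounds and estimates

In Lemmas 4 and 5, $T\ge1$, $\phi(0)$ is arbitrary, and $a,b$ are deterministic functions satisfying

$$
a^2+b^2\le\nu^2,\qquad \int_0^Ta\,dt\le\ell+\nu_dT.
$$

By (3), the functions in Lemma 1 have these properties. In both lemmas, $C_0$ depends only on $\nu$, $\nu_d$ and $s$.

**Lemma 4.** For Cauchy noise with $\Delta>0$,

$$
\int_0^T(\operatorname{Re}z-a)\,dt\ge\Delta T-\ell-C_0. \tag{11}
$$

**Proof.** Put

$$
\gamma=c(\beta)+s,\qquad N=\gamma^2+\beta^2,\qquad \kappa=sN/\gamma^2.
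$$

From (9),

$$
N=1+\kappa s,\qquad N^2=\gamma^2(1+\kappa^2)+\beta^2 .
$$

In particular $N>1$. Since $\Delta>0$, we have $\gamma>\nu_d$, so also $N>\nu^2$. Therefore $N>\nu$, and

$$
g(a)=\sqrt{\frac{N^2-\nu^2+a^2}{1+\kappa^2}}
$$

is smooth and convex. It satisfies $g(\nu_d)=\gamma$ and $h:=g'(\nu_d)\in[0,1]$. Its tangent line at $\nu_d$ gives

$$
g(a)-s-a\ge\Delta-(1-h)(a-\nu_d). \tag{12}
$$

First consider the solution $z_0=x+iy$ of (5) on $[1,T]$ with $z_0(1)=0$. Define

$$
V=2x+\kappa(1-|z_0|^2).
$$

From (5) and (8),

$$
\begin{aligned}
\big(\tfrac d{dt}+x+s\big)(2x)&=1+|z_0|^2-2by,\\
\big(\tfrac d{dt}+x+s\big)(1-|z_0|^2)&=s(1+|z_0|^2).
\end{aligned}
$$

Hence $\dot V+(x+s)V=N(1+|z_0|^2)-2by$.

The vector $(2x,2y,1-|z_0|^2)$ has length $1+|z_0|^2$. With $g=g(a(t))$, the vector $(g,b,\kappa g)$ has squared length $N^2-\nu^2+a^2+b^2\le N^2$. Their inner product is $gV+2by$, so Cauchy–Schwarz yields

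$$
\dot V\ge(g-s-x)V .
$$

Since $V(1)=\kappa>0$ and $V\le2+\kappa$,

$$
\int_1^Tx\,dt\ge\int_1^T(g-s)\,dt-\log(1+2/\kappa).
$$

We also have $\int_1^T(a-\nu_d)\,dt\le\ell+2\nu$. Using (12), we obtain

$$
\int_1^T(\operatorname{Re}z_0-a)\,dt\ge\Delta(T-1)-\ell-2\nu-\log(1+2/\kappa). \tag{13}
$$

It remains to compare $z$ with $z_0$. For any solution of (5) with $z(1)=\zeta$ and $|\zeta|\le1$, put $W(t)=\exp\big(\tfrac12\int_1^tz\big)$ and $U=zW$. Then

$$
\dot U=(ib-s)U+\tfrac12W,\qquad \dot W=\tfrac12U,\qquad (U,W)(1)=(\zeta,1).
$$

By linearity, $W(T)=A\zeta+B$. This has no zero in the closed disc, so $|A|<|B|$ and $|W(T)|\ge(1-|\zeta|)|B|$. Equivalently,

$$
\int_1^T\operatorname{Re}z\,dt\ge\int_1^T\operatorname{Re}z_0\,dt+2\log(1-|z(1)|).
$$

For the actual mean heading, (8) gives

$$
1-|z(1)|^2\ge\frac{2s}{1+2s}(1-e^{-1}).
$$

Together with (13) and the trivial bound on $[0,1]$, this proves (11). $\square$

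**Lemma 5.** For Gaussian noise, (11) holds with $\Delta$ replaced by

$$
\Delta_-=\frac{s}{2(\nu^2+s^2)+\frac14}-\nu_d .
$$

**Proof.** For $k=1$, equation (6) reads $\frac12-\dot m_1=(s-ib)m_1+\frac12m_2$. Put $K=\nu^2+s^2+\frac18$. By Cauchy–Schwarz,

$$
K\big(|m_1|^2+2|m_2|^2\big)\ge\big|\tfrac12-\dot m_1\big|^2\ge\tfrac14-\operatorname{Re}\dot m_1 .
$$

Insert this in (7) on $[1,T]$, and use $Q(T)\ge0$ and $|m_1|\le1$:

$$
\int_1^T\operatorname{Re}m_1\,dt\ge\frac{s(T-1)}{2K}-\frac{4s}{K}-Q(1).
$$

Add the trivial bound on $[0,1]$ and subtract $\int_0^Ta\,dt$. $\square$

These estimates bring the pursuer within a bounded distance of the evader. From there, noise gives it a uniformly positive chance of capture.

**Lemma 6.** Let the noise be Cauchy or Gaussian, and let $\nu_d<1$. For every $\rho_*>\epsilon$ there are $T_1,\pi_0>0$ such that $\mathbb P(\tau\le T_1)\ge\pi_0$ for every evader in $\mathcal E(\nu,\nu_d,\ell)$ and every initial state with $\rho(0)\le\rho_*$.

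**Proof.** We may assume $\rho(0)>\epsilon$. Take $T_1=(\rho_*+\ell)/(1-\nu_d)$. By (3), $|r_e(T_1)-r_p(0)|\le T_1$, so two segments of length $T_1/2$ join $r_p(0)$ to $r_e(T_1)$.

Following these segments requires two turns, each of angle at most $\pi$. Spread each turn over a time $\epsilon/8$. This gives a planned heading $\theta^*$ with $\theta^*(0)=\theta(0)$, and moves the endpoint by at most $\epsilon/2$. The planned range therefore first equals $\epsilon/2$ at some time $t^*\le T_1$.

Let $w^*$ be the transverse relative velocity along the plan. Up to time $t^*$, the plan solves (2) with $L$ replaced by

$$
f(t)=\theta^*(t)-\theta(0)-\int_0^tw^* .
$$

Extend $f$ as a constant after $t^*$. By Gronwall's inequality there is $\delta>0$, independent of the evader and the initial state, with the following property. If $\sup_{[0,T_1]}|L-f|<\delta$, the pursuer stays within $\epsilon/2$ of the plan until $\min(\tau,t^*)$. In that event $\tau\le t^*$.

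The functions $f$ vanish at $0$ and have Lipschitz constant at most $8\pi/\epsilon+1+\nu$. They thus have a finite $\delta/2$-net in the uniform norm. It now suffices that $L$ has positive probability of lying in any uniform neighborhood of a continuous function vanishing at $0$.

For Brownian motion this is classical. For the Cauchy process, approximate the function by a step function, and choose a cutoff $h$ smaller than all its steps. The jumps below the cutoff form a martingale of variance $O(h)$, which for small $h$ is uniformly small with positive probability. The other jumps form an independent compound Poisson process. With positive probability, its jumps match the steps in number, and nearly in time and size. $\square$

### B. Zigzag evaders

A *zigzag with legs of duration* $T\ge4$ alternates between the velocities $\nu_d+i\beta$ and $\nu_d-i\beta$, holding each for time $T$. Within one time unit of each corner, we replace the path by a smoothly fitting arc with the same length and endpoints, in the same way in every period.

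The resulting path has constant speed $\nu$ and continuous bounded curvature, like the evaders of [1]. Since $r_e(t)-\nu_dt$ is periodic, it lies in $\mathcal E(\nu,\nu_d,\ell)$ for some $\ell$.

**Lemma 7.** Suppose that the noise is Cauchy or Gaussian, or that there is no noise and $\beta>1$. The following limits hold as $R=\rho(0)\to\infty$, uniformly in the initial heading.

(i) If $v>\max(\Delta,0)$, there is a zigzag for which $\mathbb P(\tau>R/v)\to1$ when $\lambda(0)=0$.

(ii) If $\Delta<0$, there are a zigzag and $\delta>0$ for which $\mathbb P(\tau=\infty)\to1$, uniformly for $|\lambda(0)|\le\delta$.

**Proof.** Seen at bearing $\lambda$, the two legs have transverse velocities $b_\pm=\pm\beta\cos\lambda-\nu_d\sin\lambda$. Define

$$
H(\lambda)=\nu_d-\tfrac12e^{i\lambda}\big[z_*(b_+)+z_*(b_-)\big].
$$

By Lemma 3, $H$ is smooth on some interval $|\lambda|\le\delta_0\le1$. It satisfies $H(0)=-\Delta$ and $H(-\lambda)=\overline{H(\lambda)}$, and

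$$
\operatorname{Im}\big(e^{-i\lambda}H(\lambda)\big)=\tfrac12\big[\omega(\beta\cos\lambda-\nu_d\sin\lambda)-\omega(\beta\cos\lambda+\nu_d\sin\lambda)\big]. \tag{14}
$$

Write $D_n=D(2nT)$ and $\lambda_n=\arg D_n$. Given $\eta>0$, choose first $T$ and then $\rho_*$ large, and let

$$
\Omega=\{D:|D|\ge\rho_*,\ |\arg D|\le\delta_0\}.
$$

If $D_n\in\Omega$, Lemma 1 excludes capture during the next period. Applying Lemma 3 on the straight part of each leg gives

$$
D_{n+1}-D_n=2T\big(H(\lambda_n)+e_n\big)+M_{n+1}-M_n,\qquad |e_n|\le\eta. \tag{15}
$$

Here $M$ is a martingale with bounded increments, stopped when $D_n$ leaves $\Omega$.

Consider the event that

$$
|M_n-M_m|\le2T\eta(n-m)+\sqrt{R+m}\qquad\text{for all }0\le m<n. \tag{16}
$$

By the Azuma–Hoeffding inequality, its complement has probability at most

$$
4\sum_{m\ge0}\sum_{j\ge1}e^{-C_1(j+\sqrt{R+m})},
$$

where $C_1>0$ is independent of $R$. This tends to zero, so we work on the event (16).

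(i) Consider the indices with $2Tn\le R/v$. For these, $R-2T\Delta n\ge C_2R$, where $C_2=\min(1,1-\Delta/v)>0$. Put $\xi_n=|D_n-(R-2T\Delta n)|$.

For large $R$, the bound $\xi_j\le C_2\delta_0R/2$ implies both $D_j\in\Omega$ and $|\lambda_j|\le2\xi_j/(C_2R)$. If this bound holds for all $j<n$, then (15) and (16) give

$$
\xi_n\le\frac{4T\operatorname{Lip}(H)}{C_2R}\sum_{j<n}\xi_j+\frac{2\eta R}{v}+\sqrt R .
$$

The discrete Gronwall inequality yields $\xi_n\le C_3(\eta R+\sqrt R)$, with $C_3$ independent of $\eta$, $T$ and $R$. Choose $\eta<C_2\delta_0/(2C_3)$. For large $R$ the induction closes, and no capture occurs by time $R/v$.

(ii) Here $\nu_d>c(\beta)\ge0$. Shrink $\delta_0$ so that $\operatorname{Re}H\ge|\Delta|/2$ on $[-\delta_0,\delta_0]$. Since $\omega$ is strictly increasing, (14) is negative at $\delta_0$. We can therefore choose $\delta\in(0,\delta_0)$ and $0<\eta\le|\Delta|/8$ such that

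$$
\operatorname{Im}\big(e^{-i\delta}H(\lambda)\big)\le-2\eta\qquad(\delta\le\lambda\le\delta_0). \tag{17}
$$

Start with $|\lambda_0|\le\delta$, and suppose that $D_0,\dots,D_{n-1}\in\Omega$. For large $R$, (15) and (16) give

$$
\operatorname{Re}D_n\ge R/2-\sqrt R+T|\Delta|n/2\ge C_4(R+n)
$$

with $C_4>0$.

Put $Y_j=\operatorname{Im}(e^{-i\delta}D_j)=|D_j|\sin(\lambda_j-\delta)$. If $Y_n>0$, let $m$ be the least index for which $Y_m,\dots,Y_n$ are all positive. Then $m\ge1$ and $Y_m\le2T(1+\nu)$. By (15)–(17),

$$
Y_n\le2T(1+\nu)+\sqrt{R+n}.
$$

Dividing by $|D_n|$ shows that $\lambda_n\le\delta+O(R^{-1/2})$, uniformly in $n$. The same argument bounds $-\lambda_n$. For large $R$ we get $D_n\in\Omega$, and by induction capture never occurs. $\square$

### C. Statement of results

**Definition.** Fix the gain, the noise, $\nu$, $\nu_d$ and $\epsilon$.

A closing speed $v>0$ is *guaranteed* if for every $\ell$ there is a constant $C$ such that

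$$
\mathbb E\tau\le\rho(0)/v+C
$$

for every evader in $\mathcal E(\nu,\nu_d,\ell)$ and every initial state. In particular, capture then occurs almost surely.

*Escape is possible* if, for some $\ell$ and some evader in $\mathcal E(\nu,\nu_d,\ell)$, we have $\mathbb P(\tau=\infty)\to1$ as $\rho(0)\to\infty$. The limit must be uniform over all initial headings and over an open interval of initial bearings.

**Proposition.** Consider the pursuer (2) under these hypotheses:

- (H1) the gain $\mu>0$ and the capture radius $\epsilon>0$ are fixed;
- (H2) the evader follows a prescribed path satisfying (3), with $0\le\nu_d\le\nu<\infty$.

**(a) Cauchy noise.** Let $s=\sigma/\mu>0$, and let $\Delta$ be given by (1). If $\Delta>0$, every closing speed below $\Delta$ is guaranteed, and no closing speed above $\Delta$ is. If $\Delta<0$, escape is possible.

**(b) Gaussian noise.** Let $s=\sigma/\mu>0$. Every positive closing speed below

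$$
\Delta_-=\frac{s}{2(\nu^2+s^2)+\frac14}-\nu_d
$$

is guaranteed. If $\beta^2+s^2>1$, no closing speed above

$$
\Delta_+=\frac{s}{2(\beta^2+s^2)-2}-\nu_d
$$

is guaranteed, and escape is possible when $\Delta_+<0$.

**(c) No noise.** If $\sigma=0$, $\nu>1$ and $\nu_d>0$, escape is possible.

**Proof.** We begin with the guarantees. Let $0<v<\Delta$ in case (a), or $0<v<\Delta_-$ in case (b). Either condition implies $\nu_d<1$. By Lemma 4 or Lemma 5, we can choose $T$ so that the left side of (11) is at least $vT+1$. By Lemma 1, there is then $\rho_*$ such that

$$
\mathbb E\big[\rho(t+T)-\rho(t)\,\big|\,\mathcal F_t\big]\le-vT\qquad\text{when }\rho(t)>\rho_*,
$$

at any stopping time $t$. Take $T_1$ and $\pi_0$ from Lemma 6.

Divide time into steps, stopping at capture. A *far* step starts with $\rho>\rho_*$ and lasts $T$. A *near* step starts with $\rho\le\rho_*$ and lasts at most $T_1$. Let $n_f$ and $n_c$ be the numbers of far and near steps.

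Each near step ends in capture with conditional probability at least $\pi_0$, so $\mathbb En_c\le1/\pi_0$. Each near step increases the range by at most $(1+\nu)T_1$. Sum the expected changes in range over the first $n$ steps, use $\rho\ge0$, and let $n\to\infty$. This gives

$$
vT\,\mathbb En_f\le\rho(0)+(1+\nu)T_1/\pi_0 .
$$

Since $\tau\le Tn_f+T_1n_c$, the speed $v$ is guaranteed.

Conversely, let $v>\max(\Delta,0)$. Applying Lemma 7(i) with a speed strictly between these two numbers shows that $v$ is not guaranteed. If $\Delta<0$, Lemma 7(ii) gives escape. For Gaussian noise, Lemma 3 gives $\Delta\le\Delta_+$. This completes (a) and (b).

For (c), decreasing $\nu_d$ only shrinks the class of evaders, so we may assume $\beta>1$. Then $\Delta=-\nu_d<0$, and Lemma 7(ii) applies. $\square$

**Remark.** Fix any $\nu>1$, any gain, and any positive intensity of either noise. For small $\nu_d>0$, the zigzag in (c) escapes a sufficiently distant noiseless pursuer, whatever the pursuer's initial heading. The noisy pursuer with the same gain captures that same zigzag in expected time at most linear in the initial range.

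## IV. Choice of gain

For a confined evader, the ratio of the two Gaussian bounds tends to one as $\nu\to\infty$, uniformly in $s$. They are already close at moderate speeds. For $\nu=s=2$, the best guaranteed closing speed is about $0.129$ with Cauchy noise, and lies between $0.123$ and $0.143$ with Gaussian noise.

At fixed noise intensity, the high-gain limit of [1] corresponds to $s\to0$. The exact formula shows when this limit is the best choice.

**Corollary.** Fix Cauchy noise of intensity $\sigma>0$. As $\mu\to\infty$, the margin tends to

$$
\Delta_\infty=\sqrt{\max(1-\beta^2,0)}-\nu_d .
$$

Some finite gain gives $\Delta>\Delta_\infty$ if and only if $\beta^2>8/9$. As $\beta\to\infty$, the supremum of $c(\beta)$ over all gains is asymptotic to $1/(4\beta)$, and $\mu=\sigma/\beta$ attains this value asymptotically.

**Proof.** The limit follows from (1). Put $q=|z_*(\beta)|^2$. The real and imaginary parts of (10) give

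$$
s=\frac{c(1-q)}{2q},\qquad c^2=q-\frac{4\beta^2q^2}{(1+q)^2}. \tag{18}
$$

For $\beta\le1$, every $q\in(0,1)$ occurs for some $s>0$, and

$$
c^2-(1-\beta^2)=(1-q)\left[\beta^2\frac{1+3q}{(1+q)^2}-1\right].
$$

The fraction has maximum $9/8$, at $q=1/3$, which gives the threshold $8/9$. For $\beta>1$, every finite gain beats the limit, because $c>0$.

Finally, $c^2>0$ forces $q<\beta^{-2}$. Substituting this bound in the denominator of (18) and maximizing over $q$ gives $c\le(1+\beta^{-2})/(4\beta)$. At $s=\beta$, expanding the square root gives $c=1/(4\beta)+O(\beta^{-3})$. $\square$

## V. Connections to phase oscillators and missile guidance

Equation (4) is the noisy Adler equation, which describes a driven oscillator or an overdamped Josephson junction. Two nearby solutions driven by the same noise approach each other at rate $\cos\phi$. This is also the pursuer's speed along the line of sight, so the mean speed of approach is minus a Lyapunov exponent. Without noise, a steady input with $|b|>1$ makes the heading rotate periodically, and the exponent vanishes.

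The flow of (4) acts on the circle by Möbius maps [14]. That randomness forces such maps to contract is the theme of Furstenberg's theorem [15] and its nonstationary versions [16], although these do not give the worst-case rate. Lemmas 3 and 4, with $a=0$ and $\nu_d=0$, give that rate for Cauchy noise: among all prescribed inputs with $|b|\le\nu$, the constant inputs $\pm\nu$ minimize the long-run mean contraction. We have not found this statement in the oscillator literature. Related work optimizes phase diffusion over the forcing [17] and studies phase locking in noisy Möbius systems [18].

In [1], MCPG is identified with pure proportional navigation whose navigation gain grows linearly with range. Our argument relies on that growth. With a fixed navigation gain, the commanded turn rate is $O(1/\rho)$, and the counterpart of (4) is $d\phi=dL$, which has no preferred direction.

## VI. Directions for further work

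We have not settled the borderline case $\Delta=0$. For Gaussian noise, we have not proved that a constant input gives the weakest contraction. We expect that it does, which would close the gap in part (b) for confined evaders.

It would also be useful to treat the three-dimensional law of [4], and correlated noise that keeps the pursuer's curvature bounded. An evader that watches the pursuer's heading calls for different methods, since its input $b$ is then correlated with $\phi$.

## References

[1] E. W. Justh and P. S. Krishnaprasad, "Steering laws for motion camouflage," *Proc. R. Soc. A* 462 (2006), 3629–3643; arXiv:math/0508023.

[2] M. V. Srinivasan and M. Davey, "Strategies for active camouflage of motion," *Proc. R. Soc. B* 259 (1995), 19–25.

[3] A. Mizutani, J. S. Chahl and M. V. Srinivasan, "Motion camouflage in dragonflies," *Nature* 423 (2003), 604.

[4] P. V. Reddy, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage in three dimensions," *Proc. IEEE CDC* (2006), 3327–3332.

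[5] P. V. Reddy, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage with sensorimotor delay," *Proc. IEEE CDC* (2007).

[6] K. S. Galloway, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage in a stochastic setting," *Proc. IEEE CDC* (2007), 1652–1659.

[7] V. Raju and P. S. Krishnaprasad, "Motion camouflage in the presence of sensory noise and delay," *Proc. IEEE CDC* (2016).

[8] D. Patra, B. Jha and A. R. Hota, "Finite-time capture by a Dubins pursuer against unknown evader strategies," arXiv:2610.25007.

[9] M. Mischiati and P. S. Krishnaprasad, "The dynamics of mutual motion camouflage," *Systems Control Lett.* 61 (2012), 894–903.

[10] E. Ott and T. M. Antonsen, "Low dimensional behavior of large systems of globally coupled oscillators," *Chaos* 18 (2008), 037113.

[11] T. Tanaka, "Low-dimensional dynamics of phase oscillators driven by Cauchy noise," arXiv:2009.04273.

[12] R. Tönjes and A. Pikovsky, "Low-dimensional description for ensembles of identical phase oscillators subject to Cauchy noise," arXiv:2009.04725.

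[13] E. A. Codling, M. J. Plank and S. Benhamou, "Random walk models in biology," *J. R. Soc. Interface* 5 (2008), 813–834.

[14] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos* 19 (2009), 043104.

[15] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.* 108 (1963), 377–428.

[16] A. Gorodetski and V. Kleptsyn, "Non-stationary version of Furstenberg theorem on random matrix products," arXiv preprint (2022).

[17] A. Pikovsky, "Maximizing coherence of oscillations by external locking," arXiv:1504.01514.

[18] A. Alexandrov, "Fate of Arnold tongues and canards in Möbius systems with noise," arXiv:2610.26354.
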